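# On Exploration, Control Variates and Sub-Logarithmic Regret in Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partition-based adaptive importance sampling under the Kullback–Leibler regret of Lu et al. (2018), whose algorithm Daisee has cumulative pseudo-regret $\mathcal O(\sqrt T(\log T)^{3/4})$ for sub-Gaussian weights. We propose CoDaisee, which uses the same proposal family and learns a control variate on each subset. Its regret is $o(\log T)$ whenever the weights have finite variance, and is bounded if the weight functions have any positive degree of smoothness. We identify the quantity that governs the regret and prove a lower bound that matches its leading constant. We then extend the algorithm to weights with only a $p$-th moment, $1\le p<2$, and obtain the optimal rate $o(T^{2/p-1})$ without knowledge of $p$.

## 1 Introduction

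Importance sampling (IS) is a basic tool for computing with a density $\pi(x)=f(x)/Z$ whose normalising constant is unknown. Given draws $x_t$ from proposals $q_t$, and weights $w_t=f(x_t)/q_t(x_t)$, it uses the approximations

$$
Z\approx\frac1T\sum_{t=1}^Tw_t,\qquad \mathbb E_\pi[\phi(x)]\approx\frac{\sum_{t=1}^T w_t\phi(x_t)}{\sum_{t=1}^T w_t}.\tag{1}
$$

The number of samples needed is governed by the Kullback–Leibler (KL) divergence from the target to the proposal (Chatterjee and Diaconis, 2018). Adaptive importance sampling (AIS) reduces this divergence by fitting $q_t$ to earlier evaluations of $f$.

Lu et al. (2018) formulated this adaptation as a bandit problem. They divide the sample space into $K$ subsets, adapt the probability of each, and charge the excess KL divergence over the best such proposal. For sub-Gaussian weights with known variance factors, their algorithm Daisee has cumulative pseudo-regret $\mathcal O(\sqrt T(\log T)^{3/4})$. They left lower bounds and weaker tail assumptions as open problems. Later work on closely related sampling problems has reached polylogarithmic regret, with a lower bound of order $\log T$.

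That lower bound treats feedback as a mean plus independent noise. An importance weight, however, is a deterministic function of a point that the sampler has itself drawn. Its variability can therefore be learned and subtracted, at no extra cost in evaluations of $f$.

In this paper we show that doing so gives regret below $\log T$, and we determine how far below. We propose *Daisee with Control variates* (CoDaisee). Let $\pi_a$ be the target probability of subset $a$. Let $v_{aj}$ be the relative variance of its weights that remains after the subset is bisected into $2^j$ cells. We bound the regret of CoDaisee, up to a factor $1+o(1)$ and an additive constant, by

$$
\frac{\log 2}{2}\sum_{a=1}^K(1-\pi_a)\sum_{j\le\log_2T}v_{aj}.
$$

This is $o(\log T)$ under finite variance alone, and it is bounded for piecewise smooth weight functions in any dimension. No scheme can improve the constant $\frac{\log2}{2}$, or replace $o(\log T)$ by a prescribed smaller rate. Finally, we give a robust version that attains the optimal rate for weights of infinite variance.

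## 2 Related Work

The closest work is Lu et al. (2018), whose proposal family and regret we keep. The best subsequent bounds we know concern a variant in which the learner sees noisy *log*-masses. There, Pedramfar and Ravanbakhsh (2026a) obtain polylogarithmic forward KL regret under bounded noise, and compare it with the bound for Daisee. Pedramfar and Ravanbakhsh (2026b) extend this to sub-Gaussian noise and general function classes. For the reverse divergence, Zhao et al. (2025) prove polylogarithmic regret. Ji et al. (2026) prove an upper bound $\tilde{\mathcal O}(K\log^2T)$ and a lower bound $\Omega(K\log T)$ at fixed temperature.

Several of these analyses bound the divergence by squared errors averaged under the distribution being played. Our inequality (10) follows that idea, but requires no confidence event. To our knowledge, neither sub-logarithmic regret nor a sharp constant was known for the problem of Lu et al.

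Bandit methods have also been used to allocate samples in integration (Carpentier and Munos, 2011; Neufeld et al., 2014). Verma and Hanawal (2021) study reward maximisation with given control variates.

It is well known that a single integral can be estimated faster than $n^{-1/2}$. Owen (1997) obtains variance $o(1/n)$ for every square-integrable function using scrambled nets. Portier and Segers (2019) use a growing family of control variates, and Kim and Henderson (2007) learn control variates during the simulation. Our estimator belongs to this tradition. The contribution here is the regret analysis, in which the estimates determine the sampling and the loss is unbounded.

Our lower bounds pass from a random multiscale target to a fixed one by Fatou's lemma, as in Antos and Lugosi (1998). The robust algorithm uses the median-of-means idea, which Bubeck et al. (2013) applied to bandits.

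## 3 CoDaisee

Let $\mathcal X_1,\dots,\mathcal X_K$, with $K\ge2$, partition the sample space. We call these subsets arms. Each carries a fixed proposal density $g_a$, supported on $\mathcal X_a$ and positive there wherever $f$ is. At iteration $t$ we draw an arm $A_t$ with probabilities $(q_{at})_a$ and then $x_t\sim g_{A_t}$, so that

$$
q_t(x)=\sum_{a=1}^Kq_{at}\,g_a(x).\tag{2}
$$

We write the sampler for $g_a$ as $x=G_a(u)$, where the *seed* $u$ is uniform on $[0,1)^d$. For a uniform proposal on a rectangle, $G_a$ is affine. In general one can take $d=1$ and let the binary digits of $u$ be the random bits used by the sampler. Define

$$
h_a(u)=\frac{f(G_a(u))}{g_a(G_a(u))},\qquad Z_a=\int h_a=\int_{\mathcal X_a}f,\qquad\pi_a=\frac{Z_a}{Z}.\tag{3}
$$

We assume throughout that every $Z_a>0$. The analysis of Daisee also needs this, since its bound contains $Z_a^{-1/2}$.

The $i$-th pull of arm $a$ uses a seed $u_{ai}$ and returns the local weight $Y_{ai}=h_a(u_{ai})$. For the analysis, we regard all the independent seeds $u_{ai}$ as drawn in advance and revealed when used.

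The *cells* of level $j$ are the $2^j$ boxes obtained from $[0,1)^d$ by $j$ rounds of bisection, cycling through the coordinates. Put $n_j=j2^j$. On each cell of level $j$, let $\hat h_{aj}$ equal the average of those $Y_{ai}$, $i\le n_j$, whose seeds fall in the cell. Set it to zero on empty cells, so that $\hat h_{a0}=0$. The corrected weights are

$$
\tilde Y_{ai}=Y_{ai}-\hat h_{aj}(u_{ai})+\int\hat h_{aj},\qquad n_j<i\le n_{j+1}.\tag{4}
$$

Let $\hat Z_{an}$ and $\tilde Z_{an}$ be the averages of the first $n$ raw and corrected weights. The corrected average can be negative, and a severe underestimate would stop the arm from being explored. We therefore give it two floors. Fix any constants $b_a>0$, put $U_{a0}=b_a$, and set

$$
U_{an}=\max\Big\{\tilde Z_{an},\ \frac{\hat Z_{an}}2,\ \frac{b_a}{n+1}\Big\},\qquad q_{at}=\frac{U_{a,N_{a,t-1}}}{\sum_cU_{c,N_{c,t-1}}},\tag{5}
$$

where $N_{at}$ counts the pulls of $a$ in the first $t$ iterations. Unlike an additive optimism boost, the floors have no effect once the estimates are accurate and $n$ is large.

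> **Algorithm 1: CoDaisee**
>
> **Input:** target $f$, proposals $g_a$ with samplers $G_a$, constants $b_a>0$.
>
> For $t=1,2,\dots$:
> 1. Draw $A_t$ with the probabilities (5). Write $a=A_t$ and $i=N_{at}$.
> 2. Draw $u_{ai}$, output $x_t=G_a(u_{ai})$, and evaluate $Y_{ai}$.
> 3. Compute $\tilde Y_{ai}$ by (4) and $U_{ai}$ by (5).
> 4. If $i=n_j$ for some $j$, build $\hat h_{aj}$.

Each iteration evaluates $f$ once. The histograms are rebuilt at geometrically spaced counts, so they need $\mathcal O(T)$ cell lookups in total. They only steer the proposal, and the estimates (1) are formed as usual.

## 4 Regret Formalisation and Analysis

Among proposals of the form (2), the divergence $\mathsf{KL}(\pi\|q_t)$ is minimised by $q_{at}=\pi_a$. Following Lu et al., the regret and cumulative pseudo-regret are

$$
R_t=\sum_a\pi_a\log\frac{\pi_a}{q_{at}},\qquad\mathcal R_T=\sum_{t=1}^T\mathbb E[R_t].\tag{6}
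$$

In this section we assume **finite variance**, that is, $\int h_a^2<\infty$ for each $a$. Sub-Gaussianity implies this, and the algorithm needs no bound on the variance. Let $P_j$ replace a function by its average on each cell of level $j$, and define

$$
v_{aj}=\frac{\|h_a-P_jh_a\|_2^2}{Z_a^2},\qquad\Lambda_T(\pi,v)=\frac{\log2}{2}\sum_a(1-\pi_a)\sum_{j=0}^{\lfloor\log_2T\rfloor}v_{aj}.\tag{7}
$$

Dyadic step functions are dense in $L^2$, so $v_{aj}\downarrow0$ as $j\to\infty$. We also write

$$
\rho_a=1+v_{a0},\qquad\beta_a=b_a/Z_a,\qquad\kappa_a=\beta_a+\rho_a^3/\beta_a^2 .
$$

Below, $C$ is a universal constant that may change between occurrences. Terms $\mathcal O(1)$ are bounded in $T$ but may depend on all other quantities.

**Theorem 1.** *Assume finite variance. For any $b_1,\dots,b_K>0$ and every $T\ge1$, CoDaisee satisfies*

$$
\mathcal R_T\le C\sum_{a=1}^K\Big(\kappa_a+\sum_{j=0}^{\lfloor\log_2T\rfloor}v_{aj}\Big).\tag{8}
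$$

*Moreover, for every $\delta>0$,*

$$
\mathcal R_T\le(1+\delta)\Lambda_T(\pi,v)+\mathcal O(1).\tag{9}
$$

*In particular $\mathcal R_T=o(\log T)$, and $\mathcal R_T$ is bounded if $\sum_{a,j}v_{aj}<\infty$.*

*Proof.* We first charge the regret to individual pulls, which removes the dependence between estimates and sample counts. Let

$$
F(r)=r^{-2}-1+2\log r\ \ge0 .
$$

Suppose $q_a=\pi_ar_a/S$, with $r_a>0$ and $S=\sum_a\pi_ar_a$. Jensen's inequality gives

$$
\sum_a\pi_a\log\frac{\pi_a}{q_a}\le\log\sum_a\frac{\pi_a^2}{q_a}=2\log S+\log\sum_aq_ar_a^{-2}.
$$

Nonnegativity of the reverse divergence gives $\log S\le\sum_aq_a\log r_a$. Using also $\log x\le x-1$, and writing $r_{an}=U_{an}/Z_a$, we obtain

$$
R_t\le\sum_aq_{at}F(r_{a,N_{a,t-1}}).\tag{10}
$$

If $\Psi_{an}\ge0$ is a function of the first $n$ seeds of arm $a$, then conditioning on the past gives

$$
\mathbb E\sum_{t=1}^Tq_{at}\Psi_{a,N_{a,t-1}}=\mathbb E\sum_{t=1}^T\mathbb I(A_t=a)\Psi_{a,N_{a,t-1}}\le\sum_{n=0}^{T-1}\mathbb E\Psi_{an}.\tag{11}
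$$

Hence $\mathcal R_T\le\sum_a\sum_{n<T}\mathbb EF(r_{an})$, which involves only deterministic sample sizes.

Fix an arm and omit its index. Define

$$
D_n=\frac{\tilde Z_{n}}{Z_a}-1,\quad\hat D_n=\frac{\hat Z_{n}}{Z_a}-1,\quad\gamma_i=\mathbb E\Big(\frac{\tilde Y_i}{Z_a}-1\Big)^2,\quad\chi(x)=\min(|x|,x^4).
$$

By (4), $nD_n$ is a mean-zero martingale, so $\mathbb ED_n^2=n^{-2}\sum_{i\le n}\gamma_i$. Appendix B shows that $\gamma_i\le4\rho$ and that

$$
\Gamma_T:=\sum_{i=1}^T\frac{\gamma_i}i\le\sum_{j=0}^{\lfloor\log_2T\rfloor}\Big(\log2+\frac C{j+1}\Big)v_j+C\rho,\tag{12}
$$

$$
\sum_{n\ge1}\mathbb E\big[\chi(D_n)+\chi(\hat D_n)\big]\le C\rho,\tag{13}
$$

$$
\mathbb P(\hat D_n<-\tfrac12)\le e^{-n/(8\rho)}.\tag{14}
$$

Elementary calculus gives $F(r)\le2\min\{(r-1)^2,\log r\}$ for $r\ge1$, and $F(r)\le\min\{2(1/r-1)^2,r^{-2}\}$ for $r\le1$. Consequently, for $n\ge1$,

$$
F(r_n)\le32\min(D_n^2,|D_n|)+H_n,\tag{15}
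$$

where

$$
H_n=\chi(\hat D_n)+2\log_+\frac\beta{n+1}+\frac{(n+1)^2}{\beta^2}\,\mathbb I(\hat D_n<-\tfrac12).
$$

Indeed, if $r_n\ge1$, this follows by considering which term attains the maximum in (5). If $\frac14\le r_n<1$, then $F(r_n)\le32(1-r_n)^2$ and $1-r_n\le\min(|D_n|,1)$. If $r_n<\frac14$, then $\hat D_n<-\frac12$ and $r_n\ge\beta/(n+1)$.

We have $\sum_{n\ge0}\log_+(\beta/(n+1))\le\beta$ and $\rho\le\kappa$. Together with (13) and (14), these give

$$
F(r_0)+\sum_{n\ge1}\mathbb EH_n\le C\kappa .\tag{16}
$$

Since $\sum_{n\le T}\mathbb ED_n^2\le2\Gamma_T$, the bound (8) follows from (12), (15) and (16).

For (9), fix $0<\eta\le\frac1{10}$ with $(1+4\eta)\max_a\pi_a\le1$. Call $(a,n)$ *accurate* if $n\ge1$, $|D_{an}|\le\eta$ and $U_{an}=\tilde Z_{an}$. Like Lu et al., we use one event for the estimates and one for the counts:

$$
B_t=\{(a,N_{a,t-1})\text{ is accurate for all }a\},\qquad E_t=\{|N_{a,t-1}-\pi_at|\le4\eta\pi_at\text{ for all }a\}.
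$$

Then

$$
\mathbb E[R_t]=\mathbb E[R_t;B_t^c]+\mathbb E[R_t;B_t\cap E_t^c]+\mathbb E[R_t;B_t\cap E_t].\tag{17}
$$

Appendix B shows that the first two terms are summable over all $t$. With $\pi_{\min}=\min_a\pi_a$, it also shows that

$$
\sum_{t\le T}\mathbb E[R_t;B_t\cap E_t]\le\Big(1+\frac{C\sqrt\eta}{\pi_{\min}}\Big)\frac12\sum_a(1-\pi_a)\Gamma_{aT}+\mathcal O(1).\tag{18}
$$

By (12), $\Gamma_{aT}\le(1+\eta)\log2\sum_{j\le\log_2T}v_{aj}+\mathcal O(1)$. Taking $\eta$ small proves (9). The last assertions follow from (8) and $v_{aj}\to0$. ∎

Very little regularity is needed for bounded regret. The quantity $Z_a^2v_{aj}$ is $2^{j-1}$ times the integral of $(h_a(u)-h_a(u'))^2$ over pairs in a common cell of level $j$. Such pairs satisfy $2^j\le2^{d-1}\|u-u'\|_\infty^{-d}$. Summing over $j$ gives

$$
\sum_{j\ge0}v_{aj}\le\frac{2^{d-1}}{Z_a^2}\iint\frac{(h_a(u)-h_a(u'))^2}{\|u-u'\|_\infty^d}\,du\,du'.\tag{19}
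$$

The right side is finite if $h_a$ lies in a Sobolev space $H^s$ for any $s>0$, whatever the dimension. This covers Hölder functions and the piecewise smooth examples of Lu et al. If $|h_a(u)-h_a(u')|\le LZ_a\|u-u'\|_\infty^s$, then directly $v_{aj}\le L^24^{-s\lfloor j/d\rfloor}$, and so $\sum_jv_{aj}\le dL^2/(1-4^{-s})$.

The constants $b_a$ affect only the additive term. For example, if $h_a\le b_a\le\Omega Z_a$, then $\rho_a\le\beta_a$ and $\kappa_a\le2\Omega$. The bound (8) is then linear in $K$ and does not involve the ratio of the largest mass to the smallest.

A change of algorithm is necessary for these rates. Appendix B shows that Daisee itself, with variance factors $\tau_a^2>0$, has regret at least of order $\log^2T$ unless $\tau_a/Z_a^{3/2}$ is the same for all arms.

## 5 Optimality of Theorem 1

A *scheme* is any rule, possibly randomised, that chooses the probabilities in (2) from the earlier arms, seeds and weights. For lower bounds we take uniform proposals on rectangles. Any nonnegative integrable functions $h_a$ with positive integrals then define a target.

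**Theorem 2.** *Let $\omega$ be a probability vector with positive entries. For each $a$, let $\epsilon_{aj}\downarrow0$ as $j\to\infty$, and suppose $\sum_{a,j}\epsilon_{aj}=\infty$. For every scheme and every $\delta\in(0,1)$ there is a target, not depending on $T$, such that*

$$
|h_a/\omega_a-1|\le\delta\ \text{ and }\ v_{aj}\le\epsilon_{aj}\ \text{ for all }a,j,\qquad\limsup_{T\to\infty}\frac{\mathcal R_T}{\Lambda_T(\omega,\epsilon)}\ge1-\delta .
$$

The proof is in Appendix C. It builds the target from random sign patterns at many scales. At time $t$, the patterns with many more than $t$ cells are mostly unobserved, and their unknown averages limit the accuracy of any proposal.

Theorems 1 and 2 give an exact value. For any sequence $\epsilon_j\downarrow0$ with $\sum_j\epsilon_j=\infty$,

$$
\inf_{\text{schemes}}\ \sup_{\text{targets}:\ v_{aj}\le\epsilon_j\ \forall a,j}\ \limsup_{T\to\infty}\frac{\mathcal R_T}{\sum_{j\le\log_2T}\epsilon_j}=\frac{(K-1)\log2}{2}.\tag{20}
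$$

CoDaisee attains this value for all such sequences simultaneously. Also, bounded regret is achievable for every target in the class $\{v_{aj}\le\epsilon_j\}$ if and only if $\sum_j\epsilon_j<\infty$.

The rate $o(\log T)$ cannot be improved even for nearly constant weights. Given a positive function $\psi(T)=o(\log T)$, apply Theorem 2 with

$$
\epsilon_{aj}=\frac1{j+1}+\sup_{T\ge\max(2,2^j)}\sqrt{\psi(T)/\log T}.
$$

Then $\Lambda_T/\psi(T)\to\infty$, so every scheme has a target on which $\limsup_T\mathcal R_T/\psi(T)=\infty$.

## 6 Robust CoDaisee

Importance weights often have infinite variance, and a small change handles this case. On each arm, deal the samples in turn to three copies of the estimator of Section 3. After $n$ pulls, replace $U_{an}$ by the median of the three indices computed from $\lfloor n/3\rfloor$ samples each. We call this algorithm *Robust CoDaisee*.

**Theorem 3.** *Under finite variance, Robust CoDaisee satisfies (8) with a larger universal constant. Furthermore, for every $p\in[1,2)$:*

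1. *If $\int h_a^p<\infty$ for all $a$, then Robust CoDaisee has $\mathcal R_T=o(T^{2/p-1})$.*
2. *For every scheme and every positive $\psi(T)=o(T^{2/p-1})$, there is a target with $h_a\ge1$ and $\int h_a^p<\infty$ for all $a$, on which $\limsup_T\mathcal R_T/\psi(T)=\infty$.*

The proof is in Appendix D. A moment of order $4/3$ already gives $o(\sqrt T)$, which is below the sub-Gaussian bound for Daisee. The case $p=1$ gives sublinear regret with no tail assumption, because $\int h_a=Z_a$ is always finite.

## 7 Conclusions

We have shown that learning the weight function reduces the regret of partition-based AIS to $o(\log T)$ under finite variance, and to a constant under mild regularity. The bound is optimal, including its leading constant, in the sense of (20). A robust variant has the optimal rate for each moment order in $[1,2]$, although we do not claim the sharp constant for it. These results answer the questions of Lu et al. on lower bounds and tail assumptions. Like their theorem, ours keep the local proposals $g_a$ fixed. Schemes that also refine the partition remain to be analysed.

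## References

- A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30, 1998.
- K. Azuma. Weighted sums of certain dependent random variables. *Tohoku Mathematical Journal*, 19, 1967.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59, 2013.
- A. Carpentier and R. Munos. Finite time analysis of stratified sampling for Monte Carlo. *NIPS*, 2011.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- P. L. Hsu and H. Robbins. Complete convergence and the law of large numbers. *PNAS*, 33, 1947.
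- K. Ji, Q. Zhao, H. Zhao, Q. Di and Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.
- S. Kim and S. G. Henderson. Adaptive control variates for finite-horizon simulation. *Mathematics of Operations Research*, 32, 2007.
- X. Lu, T. Rainforth, Y. Zhou, J.-W. van de Meent and Y. W. Teh. On exploration, exploitation and learning in adaptive importance sampling. arXiv:1810.13296, 2018.
- J. Neufeld, A. György, D. Schuurmans and C. Szepesvári. Adaptive Monte Carlo via bandit allocation. *ICML*, 2014.
- A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34, 1997.
- M. Pedramfar and S. Ravanbakhsh. Multi-armed sampling problem and the end of exploration. *AISTATS*, 2026a. arXiv:2507.10797.
- M. Pedramfar and S. Ravanbakhsh. The tilted sampling problem: optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908, 2026b.
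- F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability*, 56, 2019.
- A. Verma and M. K. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.
- H. Zhao, C. Ye, W. Xiong, Q. Gu and T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. *ICML*, 2025.

## Appendix A: Concentration Inequalities

Let $M_n=\sum_{i\le n}e_i$ be a sum of martingale differences with conditional variances $V_i$. We use the following results.

- **Doob** (Hall and Heyde, 1980, Chapter 2): $\mathbb E\max_{k\le n}M_k^2\le4\,\mathbb EM_n^2$.
- **Rosenthal** (ibid.): $\mathbb EM_n^4\le C\big(\mathbb E(\sum_{i\le n}V_i)^2+\sum_{i\le n}\mathbb Ee_i^4\big)$.
- **Von Bahr and Esseen** (1965): $\mathbb E|M_n|^p\le2\sum_{i\le n}\mathbb E|e_i|^p$ for $1\le p\le2$.
- **Azuma** (1967): if $|e_i|\le1$, then $\mathbb P(|M_n|\ge x)\le2e^{-x^2/(2n)}$.

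We also use Pinsker's inequality in the form $R_t\ge2(q_{at}-\pi_a)^2$.

## Appendix B: Proof Details of Theorem 1

**The histograms.** Until the end of the proof of (14), fix an arm and rescale so that $\int h=1$. Then $\int h^2=\rho$.

For an integrable function $\phi$, let $\hat\phi_j$ be its histogram built from the same seeds. Put

$$
e_i[\phi]=(\phi-\hat\phi_j)(u_i)-\int(\phi-\hat\phi_j)\quad(n_j<i\le n_{j+1}),\qquad D_n[\phi]=\frac1n\sum_{i\le n}e_i[\phi].
$$

These quantities are linear in $\phi$, the $e_i[\phi]$ are martingale differences, and $D_n=D_n[h]$.

Condition on the *cell labels*, meaning the level-$j$ cell containing each of the first $n_j$ seeds. The seeds are then independent and uniform in their cells. Jensen's inequality therefore gives $\mathbb E\int|\hat\phi_j|^p\le\int|\phi|^p$ for $p\ge1$, and hence

$$
\|e_i[\phi]\|_p\le4\|\phi\|_p.\tag{21}
$$

For $j\ge1$, the number $k$ of seeds in a given cell is binomial with mean $j$. Thus

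$$
\mathbb P(k=0)\le e^{-j},\qquad\mathbb E[k^{-1};k>0]\le\mathbb E\frac2{k+1}\le\frac2j.\tag{22}
$$

**Proof of (12).** For $i\le2$ we have $\gamma_i=v_0$. For $j\ge1$ and $n_j<i\le n_{j+1}$, orthogonality and (22) give

$$
\gamma_i\le\mathbb E\|h-\hat h_j\|_2^2=v_j+\mathbb E\|P_jh-\hat h_j\|_2^2\le(1+2/j)v_j+\rho e^{-j}\le4\rho.
$$

The sum of $1/i$ over this block is at most $\log(n_{j+1}/n_j)\le\log2+1/j$. Only blocks with $2^j\le T$ contribute to $\Gamma_T$. Summing over them proves (12).

**Proof of (13).** We extend the complete convergence theorem of Hsu and Robbins (1947) to the corrected averages. Fix $n$, and let $\phi=h\,\mathbb I(h\le n)$ and $\mu_n=\int\phi^4$. By (21),

$$
\mathbb E|D_n[h-\phi]|\le4\int h\,\mathbb I(h>n),
$$

and these bounds sum over $n$ to at most $4\rho$.

Let $V_i$ be the conditional variance of $e_i[\phi]$. For $i\le2$ we have $V_i\le\rho$. In a block $j\ge1$, nonnegativity of $\phi$ and Jensen's inequality give

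$$
V_i\le\rho+\int(\hat\phi_j)^2\le\rho+\int\widehat{(\phi^2)}_j .
$$

Given the cell labels, the last integral is a sum of independent contributions from the cells, with mean at most $\rho$. By (22), its expected conditional variance is at most $2^{-j}(2/j)\mu_n$. This is at most $8\mu_n/i$, because $i\le n_{j+1}\le4n_j$.

Hence $\|V_i\|_2\le2\rho+\sqrt{8\mu_n/i}$, and so $\|\sum_{i\le n}V_i\|_2\le C(n\rho+\sqrt{n\mu_n})$. Rosenthal's inequality and (21) give

$$
\mathbb ED_n[\phi]^4\le C\big(\rho^2/n^2+\mu_n/n^3\big).
$$

Now $\sum_{n>\rho}\rho^2/n^2\le2\rho$, and $\sum_n\mu_n/n^3=\int h^4\sum_{n\ge\max(h,1)}n^{-3}\le2\rho$. Since $\chi(x+y)\le16x^4+2|y|$, we obtain $\sum_{n>\rho}\mathbb E\chi(D_n)\le C\rho$. Each term with $n\le\rho$ is at most $\mathbb E|D_n|\le4$.

The same argument, with all histograms replaced by zero, applies to $\hat D_n$.

**Proof of (14).** Since $Y_i\ge0$, we have $\mathbb Ee^{-\theta Y_i}\le\exp(-\theta+\theta^2\rho/2)$ for $\theta>0$. Chernoff's bound with $\theta=1/(2\rho)$ gives (14).

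**Bounding $\mathbb E[R_t;B_t^c]$.** Let $I_{an}$ indicate that $(a,n)$ is not accurate. For $n\ge2\beta_a$, this requires $|D_{an}|>\eta$ or $|\hat D_{an}|>\eta$, since otherwise neither floor in (5) is active. For these $n$,

$$
(1+32|D_{an}|)I_{an}\le C\eta^{-4}\big(\chi(D_{an})+\chi(\hat D_{an})\big).
$$

By (13), (15) and (16), the variables $\Psi_{an}=(1+F(r_{an}))I_{an}$ therefore satisfy $\sum_n\mathbb E\Psi_{an}<\infty$.

Fix $t$, write $r_a=r_{a,N_{a,t-1}}$, and suppose that arm $c$ is currently inaccurate. Every accurate arm $a$ has $r_a\le2$ and $F(r_a)\le1$. Also $q_{at}=q_{ct}\pi_ar_a/(\pi_cr_c)$. Therefore

$$
\sum_{a\text{ accurate}}q_{at}(1+F(r_a))\le\frac{4q_{ct}}{\pi_cr_c}\le\frac8{\pi_{\min}}q_{ct}(1+F(r_c)).
$$

The last step uses $1/r\le2(1+F(r))$. This is immediate for $r\ge\frac12$, and for $x=1/r>2$ it follows from $x^2-2\log x\ge x$. By (10),

$$
(1+R_t)\mathbb I(B_t^c)\le\frac9{\pi_{\min}}\sum_aq_{at}\Psi_{a,N_{a,t-1}}.
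$$

Now (11) gives $\sum_t\mathbb E[R_t;B_t^c]<\infty$. It also shows that $L=\sum_t\mathbb I(B_t^c)$ has finite mean.

**Bounding $\mathbb E[R_t;B_t\cap E_t^c]$.** On $B_s$ we have $R_s\le1$ and $|q_{as}-\pi_a|\le3\eta\pi_a$. With the martingale $M_{at}=\sum_{s\le t}(\mathbb I(A_s=a)-q_{as})$, it follows that

$$
|N_{a,t-1}-\pi_at|\le|M_{a,t-1}|+3\eta\pi_at+L+1 .
$$

Thus $E_t^c$ requires that $L+1$ or some $|M_{a,t-1}|$ exceeds $\eta\pi_{\min}t/2$. These probabilities are summable in $t$, by $\mathbb EL<\infty$ and Azuma's inequality.

**Bounding $\mathbb E[R_t;B_t\cap E_t]$.** Define a seminorm on $\mathbb R^K$ by

$$
|y|_\pi^2=\frac12\sum_a\pi_a\Big(y_a-\sum_c\pi_cy_c\Big)^2\le\frac12\sum_a\pi_ay_a^2.\tag{23}
$$

We have $R_t=\log\bar r-\sum_a\pi_a\log r_a$, where $\bar r=\sum_a\pi_ar_a$. On $B_t$, Taylor's theorem at $\bar r$ gives $R_t\le(1-\eta)^{-2}|r|_\pi^2$.

Put $\theta_a=(1-4\eta)\pi_a$ and $\theta'_a=(1+4\eta)\pi_a$, and define

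$$
\ell_{at}=\lceil\theta_at\rceil,\qquad m_{at}=\lceil\theta_a't\rceil\le t,\qquad\Delta_{at}=\max_{\ell_{at}\le n\le m_{at}}|D_{an}-D_{a,\ell_{at}}|.
$$

On $B_t\cap E_t$, the triangle inequality gives

$$
(1-\eta)^2R_t\le(1+\sqrt\eta)\,\big|(D_{a,\ell_{at}})_a\big|_\pi^2+(1+\eta^{-1/2})\sum_a\pi_a\Delta_{at}^2.\tag{24}
$$

We bound the unrestricted expectation of the right side. The $\ell_{at}$ are deterministic, so the variables $D_{a,\ell_{at}}$ are centred and independent across arms. Hence

$$
\mathbb E\big|(D_{a,\ell_{at}})_a\big|_\pi^2=\frac12\sum_a\pi_a(1-\pi_a)\,\mathbb ED_{a,\ell_{at}}^2.
$$

Fix an arm, and let $S_i(\theta)=\sum_{t>(i-1)/\theta}t^{-2}=\theta/i+\mathcal O(i^{-2})$. We have $\ell_t\ge i$ exactly when $t>(i-1)/\theta$. Since the $\gamma_i$ are bounded,

$$
\sum_{t\le T}\mathbb ED_{\ell_t}^2\le\theta^{-2}\sum_{i\le T}\gamma_iS_i(\theta)=\Gamma_T/\theta+\mathcal O(1).\tag{25}
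$$

Next, $D_n-D_\ell=(nD_n-\ell D_\ell)/n-(1-\ell/n)D_\ell$. Doob's inequality therefore gives

$$
\mathbb E\Delta_t^2\le\frac8{\ell_t^2}\sum_{\ell_t<i\le m_t}\gamma_i+2\Big(8\eta+\frac1{\pi_at}\Big)^2\mathbb ED_{\ell_t}^2 .
$$

The first terms sum over $t\le T$ to at most $8\theta^{-2}\sum_{i\le T}\gamma_i(S_i(\theta')-S_i(\theta))$. Using $\theta'-\theta=8\eta\pi_a$ for these, and (25) for the second terms, we get

$$
\pi_a\sum_{t\le T}\mathbb E\Delta_{at}^2\le C\eta\,\Gamma_{aT}+\mathcal O(1).
$$

Substituting in (24), and using $1-\pi_a\ge\pi_{\min}$, proves (18).

**The regret of Daisee.** Daisee takes $q_{a,t+1}$ proportional to the raw average plus the boost $c\tau_a\sqrt{\log t/N_{at}}$. We use Lévy's conditional Borel–Cantelli lemma: almost surely, $N_{at}\sim\sum_{s\le t}q_{as}$ whenever this sum diverges. The following statements hold almost surely, with random constants.

The normaliser is $\mathcal O(\sqrt{\log t})$, so $q_{at}=\Omega(t^{-1/2})$ and every arm is pulled infinitely often. The raw averages then converge to $Z_a$, so $q_{at}=\Omega(1/\sqrt{\log t})$. The boosts therefore vanish, and $N_{at}\sim\pi_at$.

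By the law of the iterated logarithm, the estimation errors are $o(\sqrt{\log t/t})$. Taylor expansion now gives $tR_t/\log t\to|y|_\pi^2$, where $y_a=c\tau_a/(Z_a\sqrt{\pi_a})$. Fatou's lemma yields $\liminf_T\mathcal R_T/\log^2T\ge|y|_\pi^2/2$. This is positive unless $y$ is constant.

## Appendix C: Proof of Theorem 2

Fix $\eta\le\min(\delta,\frac1{10})$, to be taken sufficiently small. For an arm with $\sum_j\epsilon_{aj}<\infty$, set $h_a=\omega_a$ and $W_{aj}=0$. Such arms contribute $\mathcal O(1)$ to $\Lambda_T$. The following construction is for the other arms, on which all $\epsilon_{aj}$ are positive.

**A random target.** Let $0<z\le\eta^3/4$, to be chosen later. For $k\ge0$ put

$$
z_k=z(1-\eta)^k,\quad s_k=\sqrt{\eta z_k},\quad J_{ak}=\min\{j:\epsilon_{aj}<z_k\},\quad W_{aj}=\sum_{k:J_{ak}>j}s_k^2 .
$$

We have $J_{ak}>j$ exactly when $z_k\le\epsilon_{aj}$. Summing geometric series therefore gives

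$$
\min\{z,(1-\eta)\epsilon_{aj}\}\le W_{aj}\le\epsilon_{aj},\qquad\Big(\sum_{k:J_{ak}>j}s_k\Big)^2\le\frac{4W_{aj}}\eta,\qquad\sum_ks_k\le\eta.\tag{26}
$$

Independently for each $(a,k)$, draw $\mu_{ak}$ with $(1+\mu_{ak})/2\sim\mathrm{Beta}(1/\eta,1/\eta)$. Then $\mathbb E\mu_{ak}^2\le\eta$. Let $\xi_{ak}$ be constant on the cells of level $J_{ak}$, with values that are independent signs of mean $\mu_{ak}$, given $\mu_{ak}$. Set

$$
h_a=\omega_a\Big(1+(1-2\eta)\sum_ks_k\xi_{ak}\Big).
$$

By (26), $|h_a/\omega_a-1|\le\eta$.

**The variance constraints.** Omit the arm index, and write $Q_j=\mathrm{Id}-P_j$. Since $Q_j\xi_k=0$ when $J_k\le j$,

$$
\Big\|Q_j\sum_ks_k\xi_k\Big\|_2^2\le W_j+O_j,\qquad O_j:=\sum_{\substack{k\ne l\\ J_k,J_l>j}}s_ks_l\,|\langle Q_j\xi_k,Q_j\xi_l\rangle| .
$$

For $k<l$, the inner product equals $\langle Q_j\xi_k,\xi_l-\mu_l\rangle$. Conditioning on $\xi_k$ and $\mu_l$ shows that its second moment is at most $2^{-J_l}$. By (26),

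$$
\mathbb EO_j\le(4W_j/\eta)\,2^{-\max(j,J_0)/2}.
$$

Let $\mathcal A$ be the event that $O_{aj}\le\eta W_{aj}$ for all $a,j$. As $z\to0$ we have $J_{a0}\to\infty$, so Markov's inequality and a union bound give $\mathbb P(\mathcal A^c)\to0$. On $\mathcal A$,

$$
v_{aj}\le\frac{(1-2\eta)^2(1+\eta)}{(1-\eta)^2}W_{aj}\le\epsilon_{aj}.
$$

Thus every target in $\mathcal A$ satisfies the constraints of the theorem.

**Uncertainty at time $t$.** Take $t$ large, and put $m_a=\lceil(1+3\eta)\omega_at\rceil$ and $j_t=\lceil\log_2(t/\eta)\rceil$. Call $\xi_{ak}$ *fine* if $J_{ak}>j_t$. In that case $m_a\le\eta2^{J_{ak}}$. Let the $\sigma$-field $\mathcal H$ reveal:

- all seeds, and all randomness used by the scheme, including the uniform variables used to draw arms;
- every $\xi_{ak}$ that is not fine;
- the values of each fine $\xi_{ak}$ on exactly $m_a$ cells, chosen as a function of the seeds so as to cover $u_{a1},\dots,u_{a,m_a}$.

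The fine patterns are independent given $\mathcal H$. For one of them, write $J=J_{ak}$ and $\zeta_{ak}=\int\xi_{ak}-\mathbb E[\int\xi_{ak}\mid\mathcal H]$. Its number of unrevealed positive signs is conditionally beta-binomial. The variance formula for that distribution gives

$$
\mathbb E[\zeta_{ak}^2\mid\mathcal H]=\big(1-\mathbb E[\mu_{ak}\mid\mathcal H]^2\big)\frac{(2^J-m_a)(2^J+2/\eta)}{4^J(m_a+2/\eta+1)}.
$$

Consequently,

$$
\mathbb E\zeta_{ak}^2\ge\frac{(1-\eta)^2}{m_a+2/\eta+1}.
$$

If $\bar\xi$ is the average of the revealed signs, we also have

$$
\|\zeta_{ak}\|_4\le2\Big\|\int\xi_{ak}-\bar\xi\Big\|_4\le\frac C{\sqrt{m_a}},
$$

because both terms average at least $m_a$ conditionally independent signs of mean $\mu_{ak}$.

Let $X_a=\log Z_a-\mathbb E[\log Z_a\mid\mathcal H]$. The conditionally centred version of $Z_a/\omega_a$ is $(1-2\eta)\sum_{k\text{ fine}}s_k\zeta_{ak}$. On $[1-\eta,1+\eta]$, the slope of the logarithm lies between $1/(1+\eta)$ and $1/(1-\eta)$. Comparing $Z_a$ with a conditionally independent copy, and using (26), we obtain for large $t$

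$$
\mathbb EX_a^2\ge(1-C\eta)\frac{W_{aj_t}}{\omega_at},\qquad\|X_a\|_4^2\le\frac{CW_{aj_t}}{\eta\,\omega_at}.
$$

The $X_a$ are conditionally independent and centred. Let $|\cdot|$ be the seminorm (23) with weights $\omega$, and put $\lambda_t=\frac1{2t}\sum_a(1-\omega_a)W_{aj_t}$. Then

$$
\mathbb E|X|^2\ge(1-C\eta)\lambda_t,\qquad\mathbb E|X|^4\le C_*\lambda_t^2,\tag{27}
$$

where $C_*$ depends only on $\eta$ and $\omega$.

**Truncating the loss.** For any $\mathcal H$-measurable vector $y$ and any number $m>0$,

$$
\mathbb E\min(|X-y|^2,m)\ge\mathbb E|X|^2-16\,\mathbb E|X|^4/m.\tag{28}
$$

To see this, condition on $\mathcal H$ and consider two cases.

- Suppose $|y|\le\sqrt m/2$. The minimum is at least $|X-y|^2-16|X|^4/m$, as one checks according to whether $|X|\le\sqrt m/2$. Moreover, $\mathbb E[|X-y|^2\mid\mathcal H]\ge\mathbb E[|X|^2\mid\mathcal H]$.
- Suppose $|y|>\sqrt m/2$. The minimum is at least $|X|^2-16|X|^4/m$, as one checks according to whether $|X|\le\sqrt m/4$.

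Set $M=16C_*/\eta$. By (27) and (28),

$$
\mathbb E\min(|X-y|^2,M\lambda_t)\ge(1-C\eta)\lambda_t.\tag{29}
$$

Since $M$ does not depend on $z$, we can now choose $z$ so that $\mathbb P(\mathcal A^c)\le\eta/M$.

**From estimation to regret.** We may assume that $\mathcal R_T=o(T)$ for every target in $\mathcal A$. Any exception already proves the theorem, because $\Lambda_T=o(\log T)$. For each such target, Pinsker's inequality gives

$$
\mathbb E|N_{at}-\pi_at|\le\sqrt t+\sqrt{t\mathcal R_t/2}=o(t).
$$

Also $\pi_a\le\omega_a(1+\eta)/(1-\eta)<(1+3\eta)\omega_a$. By dominated convergence, the event $E'_t=\{N_{a,t-1}\le m_a\text{ for all }a\}$ satisfies $\mathbb P(\mathcal A\setminus E'_t)\to0$.

The scheme can be simulated from $\mathcal H$ until it requests more than $m_a$ samples from some arm $a$. Hence $E'_t\in\mathcal H$, and $q_t$ is $\mathcal H$-measurable on $E'_t$. If $E'_t$ holds and all $q_{at}>0$, define $y_a=\log q_{at}-\mathbb E[\log Z_a\mid\mathcal H]$. Otherwise set $y=0$.

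Suppose $E'_t$ holds and $R_t\le M\lambda_t$. Since $\lambda_t\to0$ and $\pi_a\ge(1-2\eta)\omega_a$, Pinsker's inequality makes $x_a=\log(q_{at}/\pi_a)$ uniformly small for large $t$. The seminorm ignores additive constants, so

$$
R_t=\sum_a\pi_a(e^{x_a}-1-x_a)\ge(1-C\eta)|x|^2=(1-C\eta)|X-y|^2 .
$$

Thus $\min(R_t,M\lambda_t)\ge(1-C\eta)\min(|X-y|^2,M\lambda_t)$ on all of $E'_t$. Restricting (29) to $\mathcal A\cap E'_t$ loses at most $(\eta+o(1))\lambda_t$. For all large $t$ we conclude that

$$
\mathbb E[\min(R_t,M\lambda_t);\mathcal A]\ge(1-C\eta)\lambda_t.\tag{30}
$$

**A single target.** The sum of $1/t$ over $\{t:j_t=j\}$ is $\log2+\mathcal O(2^{-j})$. With (26), this gives

$$
\sum_{t\le T}\lambda_t\ge(1-\eta)\Lambda_T(\omega,\epsilon)-\mathcal O(1)\longrightarrow\infty.
$$

Consider the following functions of the random target:

$$
\Phi_T(h)=\mathbb I(\mathcal A)\,\frac{\sum_{t\le T}\mathbb E[\min(R_t,M\lambda_t)\mid h]}{\sum_{t\le T}\lambda_t}\in[0,M].
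$$

By (30) and the reverse Fatou lemma, $\mathbb E\limsup_T\Phi_T\ge1-C\eta$. Some target in $\mathcal A$ therefore has $\limsup_T\mathcal R_T/\Lambda_T(\omega,\epsilon)\ge1-C\eta$. Taking $\eta$ small enough that $C\eta\le\delta$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

**Upper bounds.** Inequalities (10) and (11) apply to the median index. Fix an arm, rescale so that $\int h=1$, and let $m=\lfloor n/3\rfloor$. The index $r^*$ after $n$ pulls is the median of three independent copies $r^{(1)},r^{(2)},r^{(3)}$ of $r_m$.

We have $F(r^*)\le\sum_kF(r^{(k)})$, and each $m$ arises from three values of $n$. Under finite variance, (8) therefore holds with its constant multiplied by nine.

Now assume only that $\int h^p<\infty$. Split $h$ at a level $M$. By (21) and the von Bahr–Esseen inequality,

$$
\mathbb E|D_m|\le4Mm^{-1/2}+8m^{1/p-1}\|h\,\mathbb I(h>M)\|_p .
$$

Since $p<2$, letting $m\to\infty$ and then $M\to\infty$ gives $\mathbb E|D_m|=o(m^{1/p-1})$. The same holds for $\hat D_m$. For $m\ge\beta$, (5) gives $|r_m-1|\le|D_m|+|\hat D_m|$.

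At least two of the three copies are as far from $1$ as their median is. By independence,

$$
\mathbb E(r^*-1)^2\le\sum_{k<l}\mathbb E\big[|r^{(k)}-1|\,|r^{(l)}-1|\big]=3\big(\mathbb E|r_m-1|\big)^2=o(m^{2/p-2}).
$$

The elementary bounds on $F$ in Section 4 give

$$
\mathbb EF(r^*)\le32\,\mathbb E(r^*-1)^2+3\beta^{-2}(m+1)^2\,\mathbb P(\hat D_m<-\tfrac12).
$$

Choose $M$ with $\int\min(h,M)\ge\frac34$. Azuma's inequality, applied to the weights capped at $M$, shows that the last probability decays exponentially in $m$. Hence $\mathbb EF(r^*)=o(n^{2/p-2})$. Since $2/p-2>-1$, summing over $n<T$ and over the arms gives $\mathcal R_T=o(T^{2/p-1})$.

**Lower bound.** For $k\ge1$, choose increasing integers $T_k\ge2^k$ with $\psi(T_k)\le8^{-k}T_k^{2/p-1}$. Choose disjoint sets $S_k\subset[0,1)^d$ of volume $1/(2T_k)$, and put $\delta_k=2^{-k}T_k^{1/p-1}$. With independent fair bits $\xi_k\in\{0,1\}$, let

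$$
h_1=1+\sum_k2T_k\delta_k\xi_k\,\mathbb I_{S_k},\qquad h_a=1\quad(a\ge2).
$$

Then $Z_1\in[1,2]$ and $\int(h_1-1)^p\le2^{p-1}\sum_k2^{-kp}<\infty$. Flipping $\xi_k$ changes $\pi_1$ by at least $2c\delta_k$, where $c=(K-1)/(2(K+1)^2)$.

With probability at least $\frac12$, the first $T_k$ seeds of arm 1 all miss $S_k$. On that event the proposals up to time $T_k$ do not depend on $\xi_k$. Thus $\mathbb P(|q_{1t}-\pi_1|\ge c\delta_k)\ge\frac14$ for every $t\le T_k$. The variables

$$
\Phi_k(\xi)=\frac1{T_k}\sum_{t\le T_k}\mathbb P\big(|q_{1t}-\pi_1|\ge c\delta_k\mid\xi\big)
$$

lie in $[0,1]$ and have mean at least $\frac14$. By the reverse Fatou lemma, some $\xi$ has $\limsup_k\Phi_k(\xi)\ge\frac14$. For this target, Pinsker's inequality gives

$$
\mathcal R_{T_k}\ge2c^2\delta_k^2T_k\,\Phi_k(\xi)\ge2c^2\,2^k\,\psi(T_k)\,\Phi_k(\xi),
$$

and so $\limsup_T\mathcal R_T/\psi(T)=\infty$. ∎
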